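# An Elementary Convergence Proof for the Huang–Qi–Sun Smoothing Newton Algorithm for the $P_0$- and Monotone LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear complementarity problem (LCP) with data $M\in\Re^{n\times n}$ and $q\in\Re^n$ asks for orthogonal nonnegative vectors $x$ and $s=Mx+q$. Huang, Qi and Sun [Mathematical Programming, Vol. 99, 2004, pp. 423–441] introduced a smoothing Newton algorithm for this problem and established four properties when $M$ is a $P_0$-matrix: (i) the iteration is well defined and its accumulation points are solutions; (ii) the iterates are bounded if the solution set is nonempty and bounded; (iii) if the generalized Jacobians at an accumulation point are all nonsingular, the solution is unique and the iterates converge to it with $Q$-order at least $2-t$, where $t\in(0,1)$ is a parameter; (iv) if $M$ is positive semidefinite and an accumulation point is strictly complementary, the iterates converge to it quadratically. We give a short, self-contained proof of all four properties for the unchanged algorithm, using only calculus and linear algebra. The proof also shows that the order in (iii) is at least $\min\{2,(2-t)/t\}$, and hence quadratic when $t\le 2/3$.

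**Keywords** Linear complementarity problem, smoothing Newton method, $P_0$-matrix, strict complementarity, quadratic convergence.

## 1 Introduction

Smoothing Newton methods replace a complementarity condition by a smooth equation depending on a parameter, and send the parameter to zero in the course of the Newton iteration. The smoothing function used here goes back to Smale [20], Chen and Harker [4] and Kanzow [13]. The early local theory, for instance that of Burke and Xu [2] and Chen and Xiu [5], required both strict complementarity and uniformly nonsingular Newton matrices. Chen, Qi and Sun [6] and Qi, Sun and Zhou [18] dispensed with the first hypothesis. Tseng [23] and Engelke and Kanzow [8] dispensed with the second, for monotone problems and for linear programs respectively.

Huang, Qi and Sun [12] modified the method of [18] so that a single algorithm converges fast in both situations. A later note [16] reports better local behavior for a variant built on a revised smoothing function. Our subject is the original algorithm. The proof in [12] is the only one we know for it, and our comparisons and statement numbers refer to the August 2001 preprint of that paper.

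For $M\in\Re^{n\times n}$ and $q\in\Re^n$, we consider the LCP

$$x\ge0,\qquad s=Mx+q\ge0,\qquad x^\top s=0, \tag{1.1}$$

where $M$ is a $P_0$-matrix, that is, it has no negative principal minor. Properties (i)–(iv) of the abstract are Theorems 3.1, 3.2, 4.1 and 5.1, both in [12] and below. Our proof differs from the original one as follows.

- For (i) and (ii), [12] uses a coercivity argument from [22] and a degree-theoretic stability theorem of Ravindran and Gowda [19]. We use one determinant expansion and one minimization over a ball.

- For (iii), [12] uses the theory of semismooth equations [17, 18]. We use Euler's identity for a homogeneous function.

- For (iv), [12] uses Hoffman's error bound [11], a long weighted estimate of the Newton step, and bounds on the Hessian of the smoothing function. We observe that the step solves a linear system whose matrix is within $O(\mu^2)$ of a fixed matrix and has an inverse of size $O(\mu^{-2})$, where $\mu$ is the smoothing parameter. These two orders cancel.

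- Convergence of the whole sequence and all the rates in (iii) and (iv) come from one telescoping inequality supplied by the line search.

Theorems 4.1 and 5.1 below omit the assumption, made in the corresponding theorems of [12], that the solution set is bounded.

Several of the ingredients are old. The invariant set and the line search argument in Lemma 2.2 follow [18, 12], and the determinant expansion is standard for $P_0$-matrices [7]. Lemma 3.1 is a special case of known stability results [9, 19]; we prove it by the minimization argument from the textbook proof of the inverse function theorem [21]. The telescoping inequality is of Caristi's type [3] and is familiar from the study of descent methods [1]. The idea of bounding the step by the residual comes to [12] from [23, 8]. The cancellation by which we obtain that bound is the mechanism of regularized Newton methods at nonisolated solutions; see Yamashita and Fukushima [24], Li, Fukushima, Qi and Yamashita [15], and Lee and Wright [14]. Our bound on the inverse rests on the classical fact that the Cayley transform of a positive semidefinite matrix is nonexpansive; for the role of this transform in the LCP, see [10]. Our contribution is the reduction of the theorem to these ingredients. No cited result is needed in the proofs.

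Section 2 states the algorithm and shows that it is well defined. Section 3 proves the global results. Sections 4 and 5 treat the two local situations, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $e$ for the vector of ones, and $M_{KK}$ for the principal submatrix of $M$ with index set $K$. Absolute values and minima of vectors are taken componentwise. A positive semidefinite matrix need not be symmetric. We put $z=(\mu,x,s)\in\Re^{2n+1}$ and $\mathcal F:=\{z: s=Mx+q\}$, and denote by $\mathcal S$ the set of vectors $x$ that solve (1.1). A function written without an argument is evaluated at $z$, and $\theta_k,\nu_k$ denote values at the iterate $z^k$. In Sections 4 and 5, an $O(\cdot)$ estimate is a bound in norm with a constant that is uniform for $z$ near the point $z^*$ under discussion, or for large $k$.

## 2 The Smoothing Newton Algorithm

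Define $r,\Phi,\Phi_0,g:\Re^{2n+1}\to\Re^n$ by

$$r_i:=\sqrt{(x_i-s_i)^2+4\mu^2},\qquad \Phi:=x+s-r,\qquad \Phi_0:=2\min\{x,s\},\qquad g:=\Phi_0-\Phi=r-|x-s|.$$

Fix a twice continuously differentiable function $p:\Re\to\Re_+$ that is positive away from $0$ and satisfies $p(\mu)=O(|\mu|^3)$ and $p'(\mu)=O(\mu^2)$ as $\mu\to0$. We abbreviate $p(\mu),p'(\mu)$ to $p,p'$. Let

$$H(z):=\begin{pmatrix}\mu\\ s-Mx-q\\ \Phi(z)+p\,x\end{pmatrix},\qquad \theta(z):=\|H(z)\|.$$

The map $H$ is locally Lipschitz, and its zeros are the points $(0,x,Mx+q)$ with $x\in\mathcal S$. For $\mu>0$ we have $\mu\le\theta$, the map $H$ is twice continuously differentiable, and

$$H'(z)=\begin{bmatrix}1&0&0\\0&-M&I\\ d+p'x& I-T+pI& I+T\end{bmatrix},\qquad d_i:=-\frac{4\mu}{r_i},\qquad T:=\operatorname{diag}\Big\{\frac{x_i-s_i}{r_i}\Big\}.$$

Directly from the definitions,

$$0<g_i=\frac{4\mu^2}{r_i+|x_i-s_i|}\le2\mu,\qquad 1-|T_{ii}|=\frac{g_i}{r_i},\qquad |d_i|\le2. \tag{2.1}$$

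On $\mathcal F$, the last block of $H$ is $F(\mu,x):=\Phi(\mu,x,Mx+q)+p\,x$. For $\mu>0$ its Jacobian with respect to $x$ is

$$A=A(\mu,x):=(I-T)+(I+T)M+pI. \tag{2.2}$$

**Lemma 2.1** *Let $M$ be a $P_0$-matrix and let $0<a\le b$. There is $c>0$ such that, for all $\mu\in[a,b]$ and $x,y,h\in\Re^n$,*

$$\|A(\mu,x)h\|\ge c\|h\|,\qquad \|F(\mu,x)-F(\mu,y)\|\ge c\|x-y\|.$$

**Proof.** Consider the compact set of matrices $B=(I-\Lambda)+(I+\Lambda)M+p(\mu)I$, where $\mu\in[a,b]$ and $\Lambda$ is diagonal with entries in $[-1,1]$. The determinant is linear in each row, so

$$\det B=\sum_{K\subseteq\{1,\dots,n\}}\det M_{KK}\prod_{i\in K}(1+\Lambda_{ii})\prod_{i\notin K}\big(1-\Lambda_{ii}+p(\mu)\big)\ge p(\mu)^n>0.$$

Here every term is nonnegative, and the term $K=\emptyset$ gives the lower bound. By compactness, $\|Bh\|\ge c\|h\|$ with one constant $c>0$ for the whole set. The set contains $A(\mu,x)$. It also contains the average $\bar A$ of $A(\mu,\cdot)$ over the segment $[y,x]$, and $F(\mu,x)-F(\mu,y)=\bar A(x-y)$. $\square$

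For $\mu>0$ and the parameters chosen in Step 0 below, set

$$\nu:=\gamma\mu_0\,\theta\min\{1,\theta\},\qquad \xi:=\min_i|x_i-s_i|,\qquad u:=g+\nu d,$$

and let $\Upsilon(z):=(\nu,0,v)$, where

$$v:=\begin{cases}0&\text{if }\xi\le\kappa\mu^t,\\ u&\text{if }\xi>\kappa\mu^t\text{ and }\|u\|<\tau\sqrt n\,\mu,\\ \tau\mu e&\text{otherwise.}\end{cases}$$

In each of the three cases,

$$\|v\|\le\min\{\|u\|,\ \tau\sqrt n\,\mu\}. \tag{2.3}$$

**Algorithm 2.1** *(Huang, Qi and Sun [12])*

**Step 0** *Take $t,\delta,\sigma\in(0,1)$, $\kappa,\mu_0>0$ and $x^0\in\Re^n$, and put $z^0:=(\mu_0,x^0,Mx^0+q)$. Take $\gamma,\tau\in(0,1)$ with $\gamma\theta_0+\tau\sqrt n<1$. Put $\eta:=\gamma\mu_0+\tau\sqrt n$ and $k:=0$.*

**Step 1** *Terminate if $\theta_k=0$.*

**Step 2** *With $z=z^k$, let $\Delta z^k$ be the solution $\Delta z$ of*

$$H(z)+H'(z)\Delta z=\Upsilon(z). \tag{2.4}$$

**Step 3** *Find the largest $\lambda_k\in\{1,\delta,\delta^2,\dots\}$ for which*

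$$\theta(z^k+\lambda_k\Delta z^k)\le[1-\sigma(1-\eta)\lambda_k]\,\theta_k. \tag{2.5}$$

**Step 4** *Put $z^{k+1}:=z^k+\lambda_k\Delta z^k$, increase $k$ by one, and return to Step 1.*

**Remark 2.1** Only the notation differs from [12]. Our $\nu$ is $\bar\mu\beta(z)$ there, and we have merged the two definitions of $\Upsilon$ given there into the definition of $v$. Note that $\eta<1$, because $\mu_0\le\theta_0$.

Let $\Omega:=\{z\in\mathcal F: 0<\mu\le\mu_0,\ \nu\le\mu\}$. For $z\in\Omega$, equation (2.4) reads

$$\Delta\mu=\nu-\mu,\qquad \Delta s=M\Delta x,\qquad A\Delta x=v-F-(d+p'x)\Delta\mu. \tag{2.6}$$

In particular $|\Delta\mu|\le\mu$. We write $\hat z:=z+\Delta z$ for the result of a full step.

**Lemma 2.2** *If $M$ is a $P_0$-matrix, then Algorithm 2.1 is well defined and generates an infinite sequence in $\Omega$, along which $\theta_k$ decreases.*

**Proof.** We have $z^0\in\Omega$, since $\nu_0\le\gamma\mu_0\theta_0<\mu_0$. Suppose that $z=z^k\in\Omega$. Then $\theta\ge\mu>0$, and (2.6) has a unique solution by Lemma 2.1. The segment $[z,\hat z]$ lies in $\mathcal F$, and its first coordinate stays in $[\nu,\mu]\subset(0,\mu_0]$.

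By (2.3), $\|\Upsilon\|\le\nu+\tau\sqrt n\,\mu\le\eta\theta$. Let $L>0$ be an upper bound for $\|H''\|\,\|\Delta z\|^2$ on the segment. For $\lambda\in[0,1]$, Taylor's theorem gives

$$\theta(z+\lambda\Delta z)\le\|(1-\lambda)H+\lambda\Upsilon\|+L\lambda^2\le[1-(1-\eta)\lambda]\theta+L\lambda^2.$$

Thus the test (2.5) is passed as soon as $L\lambda\le(1-\sigma)(1-\eta)\theta$. Step 3 therefore terminates, with

$$\lambda_k\ge\min\{1,\ \delta(1-\sigma)(1-\eta)\theta_k/L\}. \tag{2.7}$$

Finally, $\theta_{k+1}<\theta_k$ and $\nu$ is an increasing function of $\theta$. Hence $\nu_{k+1}\le\nu_k\le\mu_{k+1}\le\mu_k$, and $z^{k+1}\in\Omega$. $\square$

## 3 Global Convergence and Boundedness

**Theorem 3.1** *If $M$ is a $P_0$-matrix, then the sequence generated by Algorithm 2.1 satisfies $\theta_k\to0$. Consequently each of its accumulation points is a zero of $H$ and yields a solution of (1.1).*

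**Proof.** Suppose that $\theta_k$ decreases to a positive limit. Then there is $a>0$ with $a\le\nu_k\le\mu_k\le\mu_0$ for all $k$. Lemma 2.1 gives

$$c\|x^k\|\le\|F(\mu_k,x^k)\|+\|F(\mu_k,0)\|\le\theta_0+\max_{a\le\mu\le\mu_0}\|F(\mu,0)\|,$$

so $\{z^k\}$ is bounded. By (2.6) and Lemma 2.1, so is $\{\Delta z^k\}$. All the segments $[z^k,z^k+\Delta z^k]$ therefore lie in a compact subset of $\{\mu\ge a\}$, and one constant $L$ serves for all $k$ in (2.7). Hence $\lambda_k$ is bounded away from zero, and (2.5) forces $\theta_k\to0$. This is a contradiction. $\square$

The next lemma gives boundedness here and uniqueness of the solution in Section 4.

**Lemma 3.1** *Let $M$ be a $P_0$-matrix, and let $U\subset\Re^n$ be an open ball that meets $\mathcal S$ and whose boundary $\partial U$ does not. If $0<\mu_j\to0$ and $F(\mu_j,y^j)\to0$, then $y^j\in U$ for all large $j$.*

**Proof.** The functions $f_j(x):=\|F(\mu_j,x)-F(\mu_j,y^j)\|^2$ converge uniformly on the closed ball $\bar U$ to $\|F(0,x)\|^2$. This limit vanishes at a point of $U$ and has a positive minimum on $\partial U$. So, for large $j$, the minimum of $f_j$ over $\bar U$ is attained at some $x\in U$, where

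$$0=\tfrac12\nabla f_j(x)=A(\mu_j,x)^\top\big[F(\mu_j,x)-F(\mu_j,y^j)\big].$$

By Lemma 2.1, $A(\mu_j,x)$ is nonsingular and $F(\mu_j,\cdot)$ is injective. Hence $y^j=x\in U$. $\square$

**Theorem 3.2** *If $M$ is a $P_0$-matrix and $\mathcal S$ is nonempty and bounded, then the sequence generated by Algorithm 2.1 is bounded.*

**Proof.** By Theorem 3.1, $\mu_k\to0$ and $F(\mu_k,x^k)\to0$. Apply Lemma 3.1 to $\{x^k\}$ and an open ball containing $\mathcal S$, and recall that $s^k=Mx^k+q$. $\square$

## 4 Sub-Quadratic Convergence at a Nonsingular Solution

From now on, $z^*=(0,x^*,s^*)$ is an accumulation point of $\{z^k\}$. By Theorem 3.1 it is a zero of $H$, and the local Lipschitz property gives $\theta(z)=O(\|z-z^*\|)$. The first lemma reduces both local theorems to two estimates for a single step.

**Lemma 4.1** *Let $M$ be a $P_0$-matrix and let $\omega>1$. Suppose that, for $z\in\Omega$ near $z^*$,*

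$$\Delta z=O(\theta),\qquad \theta(\hat z)=O(\theta^\omega). \tag{4.1}$$

*Then $z^k\to z^*$, $\lambda_k=1$ for all large $k$, and*

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^\omega),\qquad \theta_{k+1}=O(\theta_k^\omega),\qquad \mu_{k+1}=O(\mu_k^\omega). \tag{4.2}$$

**Proof.** The test (2.5) says that $\sigma(1-\eta)\lambda_k\theta_k\le\theta_k-\theta_{k+1}$. With the first estimate in (4.1), this gives $C,\varepsilon>0$ such that

$$\|z^{k+1}-z^k\|\le C(\theta_k-\theta_{k+1})\qquad\text{whenever }\|z^k-z^*\|<\varepsilon. \tag{4.3}$$

Therefore $\psi_k:=\|z^k-z^*\|+C\theta_k$ satisfies $\psi_{k+1}\le\psi_k$ whenever $\psi_k<\varepsilon$. A subsequence of $\{\psi_k\}$ tends to zero, so the whole sequence does, and $z^k\to z^*$. Summing (4.3) from $k$ onward gives $\|z^k-z^*\|\le C\theta_k$ for large $k$. Thus $\|z^k-z^*\|$ and $\theta_k$ have the same order.

By the second estimate in (4.1), the full step eventually passes the test (2.5). This proves the first two rates in (4.2). For large $k$ we then have $\mu_{k+1}=\nu_k=\gamma\mu_0\theta_k^2$, so $\mu_{k+1}=O(\theta_{k-1}^{2\omega})=O(\mu_k^\omega)$. $\square$

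**Lemma 4.2** *Let $z^*$ be a zero of $H$. For $z$ near $z^*$ with $\mu>0$,*

$$H(z)=H'(z)(z-z^*)+O(\mu^2).$$

**Proof.** The first two blocks of $H$ are affine and contribute no error. Since $\Phi$ is positively homogeneous of degree one, $\Phi(z)=\Phi'(z)z$. The last block of $H(z)-H'(z)(z-z^*)$ is therefore

$$\big[(I-T)x^*+(I+T)s^*\big]+p\,x^*-\mu p'x.$$

The last two terms are $O(\mu^3)$. The $i$th component of the bracket vanishes if $x_i^*=s_i^*=0$. Otherwise exactly one of $x_i^*,s_i^*$ is positive, and $x_i-s_i$ stays away from zero and has the sign of $x_i^*-s_i^*$. The component then equals $(1-|T_{ii}|)(x_i^*+s_i^*)$, which is $O(\mu^2)$ by (2.1). $\square$

Recall that Clarke's generalized Jacobian $\partial H(z^*)$ is the convex hull of all limits of $H'(z)$ as $z\to z^*$ through points of differentiability.

**Theorem 4.1** *Let $M$ be a $P_0$-matrix and let $z^*$ be an accumulation point of the sequence generated by Algorithm 2.1. If every matrix in $\partial H(z^*)$ is nonsingular, then $\mathcal S=\{x^*\}$, $z^k\to z^*$, and (4.2) holds with $\omega=2-t$.*

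**Proof.** For $z$ near $z^*$ with $\mu>0$, the matrices $H'(z)$ are bounded, and their limits as $z\to z^*$ are nonsingular. Hence $H'(z)^{-1}=O(1)$.

Let $z\in\Omega$ be near $z^*$. Then $\Delta z=H'(z)^{-1}(\Upsilon-H)=O(\theta)$. By (2.4) and Lemma 4.2, $H'(z)(\hat z-z^*)=\Upsilon+O(\mu^2)$. Since $\nu=O(\theta^2)$, it follows that

$$\theta(\hat z)=O(\|\hat z-z^*\|)=O(\theta^2+\|v\|). \tag{4.4}$$

By (2.3) and (2.1), either $v=0$, or

$$\xi>\kappa\mu^t\quad\text{and}\quad \|v\|\le\|g\|+\nu\|d\|=O(\mu^2/\xi+\theta^2). \tag{4.5}$$

In the latter case $\mu^2/\xi\le\theta^{2-t}/\kappa$. So (4.1) holds with $\omega=2-t$, and Lemma 4.1 gives the convergence and the rates.

It remains to prove uniqueness. Lemma 4.2 and the bound on $H'(z)^{-1}$ give

$$\|z-z^*\|=O(\theta(z)) \tag{4.6}$$

near $z^*$ for $\mu>0$, and by continuity also for $\mu=0$. Hence there is an open ball $U$ centered at $x^*$ with $\bar U\cap\mathcal S=\{x^*\}$. For any $y\in\mathcal S$, Lemma 3.1 with $\mu_j=1/j$ and $y^j=y$ shows that $y\in U$. Thus $y=x^*$. $\square$

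This proves property (iii). The same estimates give a higher order.

**Corollary 4.1** *Under the hypotheses of Theorem 4.1, (4.2) holds with $\omega=\min\{2,(2-t)/t\}$. In particular, the convergence is quadratic if $t\le2/3$.*

**Proof.** By (4.4), (4.5) and Lemma 4.1, it suffices to show that $\mu^2/\xi=O(\theta^\omega)$ when $\xi>\kappa\mu^t$. This is clear if $\xi(z^*)>0$. If $\xi(z^*)=0$, then $\xi=O(\|z-z^*\|)=O(\theta)$ by (4.6), and so $\mu^2/\xi\le\kappa^{-2/t}\xi^{(2-t)/t}=O(\theta^{(2-t)/t})$. $\square$

## 5 Quadratic Convergence at a Strictly Complementary Solution

In this section $M$ is positive semidefinite, hence a $P_0$-matrix, and $x^*+s^*>0$. Put

$$T^*:=\operatorname{diag}\{\operatorname{sign}(x_i^*-s_i^*)\},\qquad J:=(I-T^*)+(I+T^*)M.$$

The matrix $J$ may be singular. Near $z^*$ the signs of the $x_i-s_i$ do not change, so $\Phi_0=(I-T^*)x+(I+T^*)s$. Since $\Phi_0(z^*)=0$,

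$$\Phi_0(z)=J(x-x^*)\qquad\text{for }z\in\mathcal F\text{ near }z^*. \tag{5.1}$$

Moreover, $|x_i-s_i|$ and $r_i$ lie between positive constants near $z^*$. By (2.1) and the definition of $d$, there are $c,C>0$ such that, for $\mu>0$,

$$g=O(\mu^2),\qquad d=O(\mu),\qquad c\mu^2\le 1-|T_{ii}|=|T^*_{ii}-T_{ii}|\le C\mu^2. \tag{5.2}$$

**Lemma 5.1** *Let $M$ be positive semidefinite and let $z^*$ be a zero of $H$ with $x^*+s^*>0$. For $z\in\Omega$ near $z^*$,*

$$A-J=O(\mu^2),\qquad A^{-1}=O(\mu^{-2}),\qquad A\Delta x=-\Phi_0+O(\mu^3).$$

**Proof.** The first estimate follows from (5.2), because $A-J=(T^*-T)(I-M)+pI$.

For the second, note that $\|(I\pm M)h\|^2=\|h\|^2+\|Mh\|^2\pm2h^\top Mh$ and $h^\top Mh\ge0$. So both $\|h\|$ and $\|(I-M)h\|$ are at most $\|(I+M)h\|$. Writing (2.2) as $A=(I+M)-T(I-M)+pI$, and using (5.2) and $p=O(\mu^3)$, we obtain

$$\|Ah\|\ge(1-\|T\|-p)\,\|(I+M)h\|\ge\tfrac12c\mu^2\|h\|.$$

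For the third, (5.2) and $\nu\le\mu$ give $u=O(\mu^2)$, while $\xi$ stays away from zero. Hence $v=u=g+\nu d$ near $z^*$. Substituting this and $F=\Phi_0-g+p\,x$ into (2.6) gives

$$A\Delta x=-\Phi_0+(2g+\mu d)-(p+p'\Delta\mu)\,x.$$

The last term is $O(\mu^3)$, since $|\Delta\mu|\le\mu$. For the middle term, $4\mu^2=g_i(2r_i-g_i)$, so

$$2g_i+\mu d_i=2g_i-\frac{4\mu^2}{r_i}=\frac{g_i^2}{r_i}=O(\mu^4).\qquad\square$$

**Theorem 5.1** *Let $M$ be positive semidefinite and let $z^*$ be an accumulation point of the sequence generated by Algorithm 2.1. If $x^*+s^*>0$, then $z^k\to z^*$ and*

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2),\qquad \|H(z^{k+1})\|=O(\|H(z^k)\|^2),\qquad \mu_{k+1}=O(\mu_k^2).$$

**Proof.** By Lemma 4.1, it suffices to verify (4.1) with $\omega=2$. Let $z\in\Omega$ be near $z^*$.

We have $\Phi_0=F+g-p\,x=O(\theta)$, and $\Phi_0$ lies in the range of $J$ by (5.1). So $h:=-J^\dagger\Phi_0$, where $J^\dagger$ is the pseudoinverse of the fixed matrix $J$, satisfies $Jh=-\Phi_0$ and $h=O(\theta)$. By Lemma 5.1 and $\mu\le\theta$,

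$$\Delta x-h=A^{-1}\big[(J-A)h+O(\mu^3)\big]=O(\mu^{-2})\,O(\mu^2\theta)=O(\theta).$$

Together with (2.6), this gives $\Delta z=O(\theta)$.

In particular, $\hat z=(\nu,\hat x,\hat s)$ is also a point of $\mathcal F$ near $z^*$. By (5.1) and Lemma 5.1,

$$\Phi_0(\hat z)=\Phi_0+J\Delta x=(J-A)\Delta x+O(\mu^3)=O(\theta^3).$$

Since $\|g(\hat z)\|\le2\sqrt n\,\nu$ by (2.1), and $\nu=O(\theta^2)$, we conclude that

$$\theta(\hat z)\le\nu+\|\Phi_0(\hat z)\|+\|g(\hat z)\|+p(\nu)\|\hat x\|=O(\theta^2).\qquad\square$$

## 6 Conclusions

We have proved the four convergence properties of the algorithm in [12], with no change to the algorithm and no additional hypothesis. The $P_0$ property enters only through the determinant in Lemma 2.1. Beyond that, positive semidefiniteness enters only through the bound $A^{-1}=O(\mu^{-2})$ in Lemma 5.1. Under the nonsingularity condition, the argument also raises the guaranteed order from $2-t$ to $\min\{2,(2-t)/t\}$. It does not address the question, raised in [12], of the local behavior when the solution is neither unique nor strictly complementary.
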